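# A Tight Bound on the Number of Cuts for Positive Definite Least Square Estimation from Well-Conditioned Noisy Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hu's algorithm fits a symmetric $n\times n$ matrix with smallest eigenvalue at least $\varepsilon$. It adds eigenvector cuts whose right-hand side is raised from $\varepsilon$ to a constant $\alpha$. We determine, up to constant factors, how the number of cuts depends on $\alpha$. We assume that the design is well conditioned, that the responses come from a bounded parameter matrix with independent uniform noise, that the bounds on the entries are inactive, and that $\alpha$ is bounded away from $\varepsilon$.

With high probability the algorithm then stops after $O(\mu)$ cuts, where $\mu$ is an explicit function of $\alpha$ and the singular values of the design. If the parameter matrix has no eigenvalue above $\varepsilon/2$, every choice of cuts needs $\Omega(\mu)$ of them, even a choice made with full knowledge of the data. For the distribution of Hu's test problems, with the number of observations per dimension tending to a constant greater than one, the number of cuts is $\Theta(1+n/\log(2+\alpha))$.

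**Key Words.** Least square estimation, positive definite matrix, cutting planes, lower bound, average-case analysis.

## 1. Introduction and Preliminaries

We study the following problem of Hu [9]. Given $L\times n$ matrices $A$ and $B$ and numbers $0<\varepsilon\ll K$, minimize
$$H(X)=\|AX-B\|_F^2$$
over the symmetric matrices $X$ with $|x_{ij}|\le K$ and $X\succeq\varepsilon I$. Hu's algorithm replaces the last condition by finitely many cuts $u^TXu\ge\alpha$. Each $u$ is a unit eigenvector for the smallest eigenvalue of an earlier iterate.

Theorem 1 of [9] shows that the algorithm stops when $\alpha>\varepsilon$. Remark 2 there recommends a larger $\alpha$ as the way to get fewer cuts. We ask how much a larger $\alpha$ can save, and whether other cuts could save more.

**The data.** Fix $\omega>1$, $\varepsilon>0$ and $\alpha_0>\varepsilon$. We assume:

(a) $A$ is a fixed matrix, and the eigenvalues $m_1\le\dots\le m_n$ of $M=A^TA/n$ lie in $[1/\omega,\omega]$;

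(b) $B=A\bar X+\Xi$, where $\bar X$ is a fixed symmetric matrix with $\|\bar X\|\le\omega$, and the entries of $\Xi$ are independent and uniform on $(-\frac12,\frac12)$;

(c) $\alpha\ge\varepsilon$, $K\ge n\alpha$, and $n$ is sufficiently large in terms of $\omega,\varepsilon,\alpha_0$.

Put $\ell=\log(2+\alpha)$ and
$$\mu=\mu(\alpha)=\max_{1/\omega\le s\le\omega}\ \sum_{a=1}^n\min\Big\{1,\ \frac1\ell\log\frac{m_a+s}{|m_a-s|}\Big\}. \tag{1}$$
A term with $m_a=s$ equals 1.

Under (a)–(c) we prove that the following hold with high probability.

- If $\bar X\preceq(\varepsilon/2)I$, every family of cuts that produces a feasible matrix has $\Omega(\mu)$ members (Theorem 1).
- If $\alpha\ge\alpha_0$, Hu's algorithm makes $O(\mu)$ cuts (Theorem 2).

When both apply, no rule for choosing cuts improves on Hu's by more than a constant factor. For Hu's random test problems with $L/n\to\zeta\in(1,\infty)$, the quantity $\mu$ has order $1+n/\ell$ (Theorem 3).

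**Earlier work.** The compactness argument of [9] leads to a bound exponential in $n$, as does the analysis of eigenvector cuts by Bertsimas and Cory-Wright [5]. Strong convexity gives sublinear rates for cutting planes; see Cerulli, Oustry, D'Ambrosio and Liberti [7]. Here that kind of argument gives $O(n)$ cuts, a bound whose order does not improve as $\alpha$ grows. We know of no earlier lower bound in terms of $\alpha$, and of no average-case analysis of the algorithm.

Our lower bound starts from the fact that $k$ cuts change the unconstrained estimate by a controllability Gramian with at most $k$ inputs. The decay of the eigenvalues of such matrices is well known (Penzl [12], Beckermann and Townsend [4]). So is its connection with eigenvalue clustering and potential theory (Pasqualetti, Zampieri and Bullo [11], Olshevsky [10]). Theorem 1 adapts these ideas.

Most of the work is in showing that Hu's algorithm attains the lower bound. This needs a delocalization estimate, in the spirit of Rudelson and Vershynin [13], for a sequence of eigenvectors in which each matrix depends on all the earlier eigenvectors. We expose the data one matrix-vector product at a time, as is done in query lower bounds [6]. Each step is combined with a change of variables of Kac–Rice type [1].

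**Notation.** We write $\lambda[X]$ for the smallest eigenvalue of $X$, and $\|\cdot\|$ for the Euclidean or spectral norm. Symmetric matrices carry the Frobenius inner product. Components $u(a)$ and principal submatrices $Y_{EE}$ refer to a fixed orthonormal eigenbasis of $M$. The letters $C,c$ denote positive constants that depend only on $\omega,\varepsilon,\alpha_0$ and may change from line to line.

Let $\mathcal LY=MY+YM$, so that $\mathcal L^{-1}Y=\int_0^\infty e^{-\tau M}Ye^{-\tau M}d\tau$. The minimizer of $H$ over all symmetric matrices is
$$X_0=\bar X+\Theta(\Xi),\qquad \Theta(\Xi)=n^{-1}\mathcal L^{-1}(A^T\Xi+\Xi^TA).$$
Moreover,
$$H(X_0+G)=H(X_0)+n\,h(G),\qquad h(G)=\operatorname{tr}(GMG)=\tfrac12\langle G,\mathcal LG\rangle .$$
We first record three elementary lemmas.

**Lemma 1.** (i) For each fixed set $E$ of $r$ indices, $\|\Theta(\Xi)_{EE}\|\le C_0\sqrt{r/n}$ with probability at least $1-e^{-r}$. Here $C_0$ depends only on $\omega$.

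(ii) $X_0$ has a density $f$ such that $\int_{\mathcal A}f\le(2\omega n)^{r/2}$ for every affine subspace $\mathcal A$ of codimension $r$.

*Proof.* (i) For unit vectors $x,y$, Hoeffding's inequality gives $P(x^TA^T\Xi y>\sqrt{3\omega nr})\le e^{-6r}$. Let $x,y$ run over a $\frac14$-net, of size at most $9^r$, of the unit vectors supported on $E$. We obtain $\|(A^T\Xi)_{EE}\|\le2\sqrt{3\omega nr}$ with the stated probability. The map $\mathcal L^{-1}$ commutes with taking principal submatrices and multiplies spectral norms by at most $\omega/2$.

(ii) Direct calculation gives $\Theta\Theta^*=(2/n)\mathcal L^{-1}\succeq(\omega n)^{-1}I$. Let $f(X)$ be the volume of the section of the unit cube by $\Theta^{-1}(X-\bar X)$, divided by $\det(\Theta\Theta^*)^{1/2}$.

By Fubini's theorem, $\int_{\mathcal A}f$ is the volume of the section by $\Theta^{-1}(\mathcal A-\bar X)$, divided by the square root of the determinant of $\Theta\Theta^*$ compressed to the normal space of $\mathcal A$. That determinant is at least $(\omega n)^{-r}$. Ball [3] proved that central sections of the unit cube of codimension $r$ have volume at most $2^{r/2}$. Parallel sections are no larger, by the Brunn–Minkowski inequality. □

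Put $\rho=\omega+C_0+\varepsilon$. Then $\|X_0\|\le\rho$ with probability at least $1-e^{-n}$.

Given unit vectors $u_0,\dots,u_{k-1}$, let (QP) be the problem of minimizing $H$ over symmetric $X$ subject to $|x_{ij}|\le K$ and $u_j^TXu_j\ge\alpha$ for all $j$. Define
$$W_j=\mathcal L^{-1}(u_ju_j^T)\succeq0,\qquad b_j=\alpha-u_j^TX_0u_j,$$
$$\kappa_{ij}=u_i^TW_ju_i=\int_0^\infty(u_i^Te^{-\tau M}u_j)^2\,d\tau\ge0 .$$
Note that $1/(2\omega)\le\kappa_{jj}\le\operatorname{tr}W_j\le\omega/2$.

**Lemma 2.** Suppose $\|X_0\|\le\rho$. Then the bounds $|x_{ij}|\le K$ are inactive in (QP), and its solution is $X_0+G$ with
$$G=\sum_jw_jW_j,\qquad 0\le w_j\le C\alpha .$$
The vector $w$ maximizes $\Phi(w)=\sum_jb_jw_j-\frac12\sum_{i,j}\kappa_{ij}w_iw_j$ over $w\ge0$. The maximum equals $h(G)$ and is at most $Cn\alpha^2$.

*Proof.* Omit the bounds on the entries. Quadratic programming duality gives the form of $G$ and the equality $\Phi(w)=h(G)$. If $w_j>0$, then $\sum_i\kappa_{ji}w_i=b_j$, so $w_j\le b_j/\kappa_{jj}\le C\alpha$.

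Since $\alpha I$ satisfies all cuts, $h(G)\le h(\alpha I-X_0)\le Cn\alpha^2$. Hence $\|X_0+G\|\le C\sqrt n\,\alpha<K$, and the omitted bounds hold strictly. □

**Lemma 3.** For $s\in[1/\omega,\omega]$, let $\beta=\beta_s=(M-sI)(M+sI)^{-1}$, with diagonal entries $\beta(a)$. Then $\|\beta\|\le\theta:=(\omega^2-1)/(\omega^2+1)<1$, and
$$G-\beta G\beta=2s\,(M+sI)^{-1}(\mathcal LG)(M+sI)^{-1}.$$
In particular, if $\mathcal LG\succeq0$ has rank at most $k$, then $G-\beta^pG\beta^p\succeq0$ has rank at most $pk$.

*Proof.* Expand $(M+sI)G(M+sI)-(M-sI)G(M-sI)$. The last statement follows by telescoping. □

From (1) and the bound on $\|\beta\|$ we get
$$\max\{1,\ cn/\ell\}\le\mu\le n. \tag{2}$$

Section 2 recalls the algorithm and proves the lower bound. Section 3 proves the matching upper bound. Section 4 applies both to Hu's test problems.

## 2. The Algorithm and a Lower Bound

**Algorithm 1** (Hu [9])

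*Step 1.* Set $j=0$ and start with no cuts.

*Step 2.* Solve (QP) with the cuts $u_0,\dots,u_{j-1}$, and call the solution $X_j$. Put $\lambda_j=\lambda[X_j]$. If $\lambda_j\ge\varepsilon$, stop.

*Step 3.* Take for $u_j$ a unit eigenvector of $X_j$ belonging to $\lambda_j$. Increase $j$ by one and return to Step 2.

**Comments.**

(1) Arithmetic is exact. The vector $u_j$ is selected from its eigenspace by an arbitrary fixed Borel rule that depends only on the eigenspace.

(2) $N$ denotes the number of cuts made before stopping.

(3) We write $X_j=X_0+G_j$. If $\|X_0\|\le\rho$, then $G_j\succeq0$ by Lemma 2, so $-\rho\le\lambda_j<\varepsilon\le\rho$ for $j<N$.

Call a family of unit vectors *sufficient* if the solution $X$ of its problem (QP) satisfies $\lambda[X]\ge\varepsilon$. The vectors need not be eigenvectors, and they may depend on the data in any way.

**Theorem 1.** Assume (a)–(c) and $\bar X\preceq(\varepsilon/2)I$. With probability at least $1-e^{-cn}$, the following holds simultaneously for all $\alpha,K$ allowed by (c). If a family of $k$ vectors is sufficient and $X$ is the solution of its problem (QP), then
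$$k\ge c\,\mu(\alpha)\qquad\text{and}\qquad H(X)-H(X_0)\ge c\,n^2e^{cn/k}.$$

*Proof.* Let $r=\lceil\eta n\rceil$, where the constant $\eta\in(0,1)$ is so small that $C_0\sqrt{r/n}\le\varepsilon/4$. By Lemma 1, with probability at least $1-e^{-cn}$ we have $\|X_0\|\le\rho$ and $(X_0)_{EE}\preceq(3\varepsilon/4)I$ for every set $E$ of $r$ consecutive indices.

On this event, write $X=X_0+G$ and $\gamma=\varepsilon/4$. Then $G_{EE}\succeq\gamma I$ for every such $E$. In particular $k\ge1$. By Lemma 2, $\mathcal LG\succeq0$ has rank at most $k$, and $\operatorname{tr}G\le C\alpha k$.

Let $s$ attain the maximum in (1), and let $\beta=\beta_s$. The terms of (1) first increase and then decrease with $a$. Hence some set $E$ of $r$ consecutive indices carries the $r$ largest terms, and these add up to at least $\eta\mu$. Split $E$ into
$$E'=\{a\in E:|\beta(a)|<e^{-\ell}\},\qquad E''=E\setminus E'.$$
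By Lemma 3, $\Delta=G-\beta G\beta$ is positive semidefinite, with rank at most $k$ and trace at most $C\alpha k$.

Taking traces over the kernel of $\Delta_{E'E'}$ gives
$$\gamma(|E'|-k)\le\operatorname{tr}(\beta G\beta)_{E'E'}\le e^{-2\ell}C\alpha k\le Ck .$$
Thus $|E'|\le Ck$.

On $E''$ we have $(\beta G\beta)_{E''E''}\succeq\gamma e^{-2\ell}I$. Since $\Delta$ has rank at most $k$, the arithmetic-geometric mean inequality gives
$$\prod_{a\in E''}\beta(a)^{-2}=\frac{\det G_{E''E''}}{\det(\beta G\beta)_{E''E''}}\le\Big(1+\frac{e^{2\ell}\operatorname{tr}\Delta}{\gamma k}\Big)^k\le e^{C\ell k}.$$
So the terms of (1) indexed by $E$ add up to at most $Ck$. This proves $k\ge c\mu$.

Next let $p=\lfloor r/(2k)\rfloor$. The matrix $(G-\beta^pG\beta^p)_{EE}$ has a kernel of dimension at least $r/2$. Taking traces over it gives $\gamma r/2\le\theta^{2p}\operatorname{tr}G$, so $\operatorname{tr}G\ge cne^{cn/k}$. Finally, $H(X)-H(X_0)=n\,h(G)\ge(\operatorname{tr}G)^2/\omega$. □

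**Remark 1.** On the same event, the optimal value of the estimation problem exceeds $H(X_0)$ by at most $n\,h(\varepsilon I-X_0)\le Cn^2$. Finishing with $n/x$ cuts therefore multiplies this excess by at least $ce^{cx}$, whichever cuts are used.

## 3. A Matching Upper Bound

**Theorem 2.** Assume (a)–(c). For each $\alpha\ge\alpha_0$, Algorithm 1 makes $N\le C\mu(\alpha)$ cuts with probability at least $1-2e^{-n}$.

We first treat bounded $\alpha$ by the usual strong convexity argument. Suppose $\|X_0\|\le\rho$ and $j<N$. Keep the multipliers of $G_j$ and maximize $\Phi$ over the new multiplier alone. Since $b_j-u_j^TG_ju_j=\alpha-\lambda_j$, this gives
$$h(G_{j+1})\ge h(G_j)+\frac{(\alpha-\lambda_j)^2}{2\kappa_{jj}} . \tag{3}$$
By Lemma 2,
$$N\le Cn\alpha^2/(\alpha-\varepsilon)^2\le Cn. \tag{4}$$

We shall choose, in this order, an integer $q\ge100$, a constant $C_1\ge640$, and a large constant $\alpha_1$. Until the end of the proof, the constants $C,c$ do not depend on these three. Put
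$$t=\lceil C_1\mu\rceil,\qquad k=qt,\qquad R=\alpha^{1/16}.$$
If $\alpha<\alpha_1$ or $t>n/2$, Theorem 2 follows from (2) and (4). We therefore assume $\alpha\ge\alpha_1$ and $t\le n/2$, and show that $N\ge k$ is unlikely. Note that $\ell\le32\log R$.

The argument has two parts. Lemmas 4–7 are deterministic. They show that, in a long run, many of the first $t$ cuts nearly vanish on large sets of coordinates, although a subspace of dimension $k/4$ has hardly been affected by these cuts. Lemma 8 is the tool for showing that this is improbable.

In Lemmas 4–7 we assume $\|X_0\|\le\rho$ and $N\ge k$.

**Lemma 4.** There is a set $J\subset\{0,\dots,k-1\}$ with $k-|J|\le Ck/\alpha$ such that
$$\sum_{i\ne j\in J}\kappa_{ij}\le\frac{Ck}{\alpha},\qquad \sum_{i\ne j\in J}\Big((u_i^Tu_j)^2+\operatorname{tr}W_iW_j\Big)\le\frac{Ck}{\sqrt\alpha}.$$

*Proof.* Let $w$ be the multipliers of $G_k$. By (3),
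$$\sum_j\frac{(\alpha-\rho)^2}{\kappa_{jj}}\le2\Phi(w)=\sum_j\frac{b_j^2}{\kappa_{jj}}-\sum_j\kappa_{jj}\Big(w_j-\frac{b_j}{\kappa_{jj}}\Big)^2-\sum_{i\ne j}\kappa_{ij}w_iw_j .$$
The two subtracted sums have nonnegative terms. Since $|b_j-\alpha|\le\rho$, each of them is at most $C\alpha k$.

Let $J=\{j:w_j\ge b_j/(2\kappa_{jj})\}$. Each $j\notin J$ contributes at least $c\alpha^2$ to the first subtracted sum, and $w_j\ge c\alpha$ for $j\in J$. This proves the first two assertions.

Put $Z=\sum_{j\in J}u_ju_j^T$. Then
$$\|Z\|_F^2\le2\omega\langle Z,\mathcal L^{-1}Z\rangle=2\omega\sum_{i,j\in J}\kappa_{ij}\le Ck.$$
For every symmetric $Y$ it follows that
$$\sum_{i,j\in J}(u_i^TYu_j)^2=\operatorname{tr}(YZYZ)\le Ck\|Y\|^2 .$$
Let $g(\tau)=\sum_{i\ne j\in J}(u_i^Te^{-\tau M}u_j)^2$, so that $\int_0^\infty g\le Ck/\alpha$. The choices $Y=e^{-\tau M}$ and $Y=I-e^{-\tau M}$ give
$$g(\tau)\le Cke^{-2\tau/\omega},\qquad g(0)\le2g(\tau)+Ck\tau^2 .$$
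Averaging the second inequality over $0\le\tau\le\alpha^{-1/2}$ gives $g(0)\le Ck/\sqrt\alpha$. The first gives
$$\sum_{i\ne j\in J}\operatorname{tr}W_iW_j=\int_0^\infty\tau g\le\Big(\int_0^\infty g\Big)^{1/2}\Big(\int_0^\infty\tau^2g\Big)^{1/2}\le\frac{Ck}{\sqrt\alpha}.\qquad\square$$

Let $J_0=\{j\in J:j<t\}$. For large $\alpha_1$ we have $|J_0|\ge0.95t$.

**Lemma 5.** There is a subspace $F$ of dimension at least $k/4$, orthogonal to $u_0,\dots,u_{t-1}$, such that $y^TG_iy\le C\|y\|^2$ for all $y\in F$ and $i\le t$.

*Proof.* Let $Z'=\sum_{j\in J\setminus J_0}u_ju_j^T$. Its nonzero eigenvalues are those of the Gram matrix of these vectors. By Lemma 4, at least $0.9k$ of them are at least $\frac12$. Let $P'\preceq2Z'$ be the corresponding spectral projector. With $\bar W=\sum_{j<t}W_j$,
$$\operatorname{tr}(P'\bar W)\le2\sum_{j\in J_0}\ \sum_{i\in J\setminus J_0}\kappa_{ij}+\sum_{j\notin J}\operatorname{tr}W_j\le Ck/\alpha .$$
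Hence $y^T\bar Wy\le(C/\alpha)\|y\|^2$ on a subspace of dimension at least $k/2$. Let $F$ consist of the vectors in that subspace orthogonal to $u_0,\dots,u_{t-1}$. By Lemma 2, $G_i\preceq C\alpha\bar W$ for $i\le t$. □

**Lemma 6.** There are sets $E_j\subset\{1,\dots,n\}$, $j\in J_0$, such that every index $a$ lies in at least $0.7t$ of them and
$$\sum_{a\in E_j}u_j(a)^2\le C/R\qquad\text{for all }j\in J_0 .$$

*Proof.* Put $T=R^4=\alpha^{1/4}$. For an index $a$, take $\beta=\beta_{m_a}$ and define
$$\Psi_a(W)=\log\det(I+TW)-\log\det(I+T\beta W\beta).$$
By Lemma 3, $\Psi_a(W_j)\ge0$. Let $E_j=\{a:\Psi_a(W_j)\le\log R\}$.

*The mass of $u_j$ on $E_j$.* Write $u=u_j$, $W=W_j$ and $y=(M+m_aI)^{-1}u$. Lemma 3 gives $\beta W\beta=W-2m_ayy^T$, so
$$e^{-\Psi_a(W)}=1-2m_aT\,y^T(I+TW)^{-1}y .$$
Column $a$ of $W$ is $u(a)y$, and $W_{aa}=u(a)^2/(2m_a)$. Multiplying by $W_{aa}$, we obtain
$$\frac{u(a)^2}{2m_a}\,e^{-\Psi_a(W)}=\big(W-TW(I+TW)^{-1}W\big)_{aa}=\big(W(I+TW)^{-1}\big)_{aa}.$$
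By Lemma 3, the $(p+1)$-st largest eigenvalue of $W$ is at most $C\theta^{2p}$. Therefore
$$\operatorname{tr}\big(W(I+TW)^{-1}\big)\le T^{-1/2}\operatorname{tr}W^{1/2}\le C/R^2.$$
Summing over $a\in E_j$ gives the stated bound.

*The number of sets containing $a$.* Let $\tilde W=\sum_{j\in J_0}W_j$. Split all $n$ indices into $E'=\{a':|\beta(a')|<e^{-\ell}\}$ and its complement $E''$. By Fischer's inequality,
$$\log\det(I+T\tilde W)\le|E'|\log T+\operatorname{tr}\tilde W+\log\det(I+T\tilde W)_{E''E''}.$$
Since $I\succeq\beta^2$, we also have
$$\det(I+T\beta\tilde W\beta)\ge\det(I+T\beta\tilde W\beta)_{E''E''}\ge\Big(\prod_{a'\in E''}\beta(a')^2\Big)\det(I+T\tilde W)_{E''E''}.$$
Together with (1), these give $\Psi_a(\tilde W)\le2\mu\ell+Ct$.

Now let $Y$ be the block row $(W_j^{1/2})_{j\in J_0}$, so that $YY^T=\tilde W$. Write $Y^TY=Y_0+Y_1$, where $Y_0$ is the block-diagonal part. On $[0,1]$, the function $x\mapsto\log\det(I+TY_0+xTY_1)$ has derivative zero at $0$. Its second derivative is at least $-T^2\|Y_1\|_F^2$, because $Y_0+xY_1\succeq0$. By Lemma 4,
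$$T^2\|Y_1\|_F^2=\sqrt\alpha\sum_{i\ne j\in J_0}\operatorname{tr}W_iW_j\le Ck.$$
Hence
$$\log\det(I+T\tilde W)\ge\sum_{j\in J_0}\log\det(I+TW_j)-Ck .$$
On the other hand, Fischer's inequality applied to $I+TY^T\beta^2Y$ gives
$$\log\det(I+T\beta\tilde W\beta)\le\sum_{j\in J_0}\log\det(I+T\beta W_j\beta).$$
Consequently, for large $\alpha_1$,
$$\sum_{j\in J_0}\Psi_a(W_j)\le2\mu\ell+Ck\le\frac{64}{C_1}\,t\log R+Cqt\le0.2\,t\log R .$$
So $a\notin E_j$ for at most $0.2t$ indices $j\in J_0$. □

Apply the Gram–Schmidt process to $u_0,\dots,u_{t-1}$. Let $e_i$ be the resulting unit vector, with $e_i=0$ if $u_i$ lies in the span of its predecessors. Put
$$y_a=(e_0(a),\dots,e_{t-1}(a))^T\in\mathbb R^t .$$
A *pattern* is a family $(\Pi_1,\dots,\Pi_n)$ of orthogonal projectors in $\mathbb R^t$, each of rank at least $t/2$.

**Lemma 7.** At most $0.1t$ of the $e_i$ vanish. Moreover, there is a list of at most $2^{nt}(3\sqrt R)^{t^2}$ patterns, depending only on $n,t,R$, one of which satisfies
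$$\sum_a\|\Pi_ay_a\|^2\le Ct/R . \tag{5}$$

*Proof.* By Lemma 4, the Gram matrix of $(u_j)_{j\in J_0}$ has rank at least $0.9t$ when $\alpha_1$ is large. This is the first assertion.

For $j<t$, let $o_j=(e_i^Tu_j)_{i<t}$. It is a unit vector, and $u_j(a)=o_j^Ty_a$. Round $o_j$ to a point $\tilde o_j$ of a fixed $R^{-1/2}$-net of the unit sphere of size at most $(3\sqrt R)^t$. Put $E_j=\emptyset$ for $j\notin J_0$, and let
$$Z_a=\sum_{j:\,a\in E_j}\tilde o_j\tilde o_j^T .$$
We have $\sum_a(v^Ty_a)^2\le\|v\|^2$ for every $v\in\mathbb R^t$. Applying this to $v=\tilde o_j-o_j$ and using Lemma 6 gives $\sum_ay_a^TZ_ay_a\le Ct/R$. Let $\Pi_a\preceq4Z_a$ be the spectral projector of $Z_a$ for the eigenvalues at least $\frac14$. Then (5) holds.

It remains to bound the rank of $\Pi_a$. The matrix whose columns are the $o_j$ with $a\in E_j$ has between $0.7t$ and $t$ columns. By Lemma 4, its singular values satisfy
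$$\sum(\sigma-1)^2\le\sum(\sigma^2-1)^2\le Ck/\sqrt\alpha.$$
By Mirsky's inequality, rounding moves the vector of singular values by at most $\sqrt{t/R}$. For large $\alpha_1$, at least $t/2$ of the new singular values are therefore at least $\frac12$.

Finally, the pattern is determined by the sets $E_j$ and the points $\tilde o_j$. This gives the size of the list. □

We now regard the run as a function of the random matrix $X_0$. Let $\Omega$ be the set of values of $X_0$ for which $\|X_0\|\le\rho$ and $N\ge t$.

The *history* at time $i$ is the list $(u_j,X_0u_j)_{j<i}$. It determines $G_i$, the vectors $e_0,\dots,e_{i-1}$, the spaces $U=\operatorname{span}(u_j)_{j<i}$ and $V=U^\perp$, and the affine space
$$\mathcal A=\{X=X^T:Xu_j=X_0u_j\text{ for }j<i\}.$$
Within $\mathcal A$ the block $X_{VV}$ is free and the other blocks are fixed.

Let $\bar\lambda$ be the smallest eigenvalue of $(X_0+G_i)_{UU}$, with $\bar\lambda=\infty$ for $i=0$. Always $\lambda_i\le\bar\lambda$. Call step $i<t$

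- *regular* if $\lambda_i<\bar\lambda$, in which case $e_i\ne0$;
- *idle* if $\lambda_i=\bar\lambda$ and the eigenspace of $X_i$ for $\lambda_i$ lies in $U$, in which case $e_i=0$;
- *exceptional* otherwise.

Write $\Gamma=X_0+G_i-\lambda I$. For $\lambda<\bar\lambda$, define an operator on $V$ by
$$S(\lambda)=(\rho+1-\lambda)I+(G_i)_{VV}-\Gamma_{VU}\Gamma_{UU}^{-1}\Gamma_{UV}.$$
The number $\bar\lambda$ and the function $S(\cdot)$ depend only on the history. Also $S'=-I-\Gamma_{VU}\Gamma_{UU}^{-2}\Gamma_{UV}\prec0$.

In a regular step, put $S_i=S(\lambda_i)$. The matrix
$$Y=(X_0)_{VV}+S_i-(\rho+1)I \tag{6}$$
is the Schur complement of the $U$-block of $X_i-\lambda_iI$. Thus $Y\succeq0$ and $Ye_i=0$. Since $\|X_0\|\le\rho$ and $\lambda_i\ge-\rho$, it follows that
$$I\preceq S_i\preceq(G_i)_{VV}+(2\rho+1)I,\qquad Y\preceq S_i,\qquad\|S_ie_i\|\le2\rho+1. \tag{7}$$
We extend $S^{-1}$ to $\mathbb R^n$ by zero on $U$.

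**Lemma 8.** For $i<t$, fix matrices $0\preceq D_i\preceq2RI$ and Borel functions $p_i=p_i(e_0,\dots,e_{i-1})\in\mathbb R^n$. In a regular step put
$$\varphi_i=\exp\big(-n(e_i-p_i)^TD_i(e_i-p_i)\big)\,\det(I+S_i^{-1}D_iS_i^{-1})^{1/2}.$$
Put $\varphi_i=1$ in an idle step and $\varphi_i=\infty$ in an exceptional step. Then
$$\mathbb E\Big[1_\Omega\prod_{i<t}\varphi_i\Big]\le\big(C^n\sqrt R\big)^t .$$
In particular, on $\Omega$ there is almost surely no exceptional step.

*Proof.* Consider a history at time $i\le t$ whose affine space $\mathcal A$ has codimension $r$. Let $\Omega'\subset\mathcal A$ be the set of matrices in $\Omega$ with this history. We prove by backward induction on $i$ that
$$\int_{\Omega'}f\prod_{j=i}^{t-1}\varphi_j\le\chi^{t-i}(2\omega n)^{r/2},\qquad\chi=C^n\sqrt R, \tag{8}$$
where the integral is with respect to Lebesgue measure on $\mathcal A$. The case $i=t$ is Lemma 1(ii), and the case $i=0$ is the assertion.

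Let $i<t$ and $d=\dim V\ge n/2$. We divide $\Omega'$ according to the type of step $i$.

*Exceptional steps.* At $\lambda=\bar\lambda$, the matrix $\Gamma\succeq0$ has a null vector outside $U$. Hence $\Gamma_{VV}-\Gamma_{VU}\Gamma_{UU}^+\Gamma_{UV}$ is singular, where $+$ denotes the pseudoinverse. This matrix is $(X_0)_{VV}$ plus a matrix fixed by the history. So these $X_0$ form a null set in $\mathcal A$ and contribute nothing.

*Idle steps.* The eigenspace is $\ker\Gamma_{UU}$ at $\lambda=\bar\lambda$, which is fixed by the history. Hence all these $X_0$ have the same next history, and its affine space is again $\mathcal A$. They contribute at most $\chi^{t-i-1}(2\omega n)^{r/2}$.

*Regular steps.* The pair $(\lambda,e)=(\lambda_i,e_i)$ determines the next history. Indeed, $u_i$ is a positive multiple of $e-\Gamma_{UU}^{-1}\Gamma_{UV}e$, and $X_0u_i=\lambda u_i-G_iu_i$.

By (6), these $X_0$ lie in the image of the map
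$$(\lambda,e,Y)\longmapsto X_{VV}=Y-S(\lambda)+(\rho+1)I,$$
where $e$ is a unit vector of $V$ and $Y$ is symmetric on $V$ with $Ye=0$. For fixed $(\lambda,e)$, the map is an isometry onto the affine space of the next history, which has codimension $r+d$.

To find the Jacobian, differentiate $Ye=0$ to get $(dY)e=-Y\,de$. With $P_\perp$ the projector onto $V\cap e^\perp$, this gives
$$e^T(dX)e=-e^TS'e\,d\lambda,\qquad P_\perp(dX)e=-Y\,de-P_\perp S'e\,d\lambda .$$
The derivative is thus block triangular, and the Jacobian is
$$2^{(d-1)/2}\,|e^TS'e|\,\det(Y|_{V\cap e^\perp}).$$
At the points that concern us, (7) gives
$$\det(Y|_{V\cap e^\perp})\le\det(P_\perp S|_{V\cap e^\perp})=(e^TS^{-1}e)\det S\le\det S .$$
By the area formula and the induction hypothesis, regular steps contribute at most
$$\chi^{t-i-1}(2\omega n)^{r/2}\,(4\omega n)^{d/2}\iint\varphi_i(\lambda,e)\,|e^TS'e|\,\det S\;de\,d\lambda . \tag{9}$$
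The integral is over the pairs with $\lambda<\bar\lambda$, $S(\lambda)\succeq I$ and $\|S(\lambda)e\|\le2\rho+1$.

Fix $\lambda$. Thicken the sphere to the shell of points $x=\xi e$ with $1\le\xi\le1+R^{-1/2}$. An integral over the sphere is at most $\sqrt R$ times the corresponding integral over the shell. On the shell,
$$(x-p_i)^TD_i(x-p_i)\le2(e-p_i)^TD_i(e-p_i)+4 .$$
Substitute $z=Sx$, so that $dz=\det S\,dx$ and $\|z\|\le4\rho+2$. Then $1\le C^ne^{-n\|z\|^2/2}$, and
$$|e^TS'e|\le z^T(S^{-1})'z\le C\operatorname{tr}(S^{-1})' .$$
Completing the square shows that
$$\int_V\exp\Big(-\frac n2\big[\|z\|^2+(S^{-1}z-p_i)^TD_i(S^{-1}z-p_i)\big]\Big)dz\le\Big(\frac{2\pi}n\Big)^{d/2}\det(I+S^{-1}D_iS^{-1})^{-1/2}.$$
This determinant cancels the one in $\varphi_i$. So the inner integral in (9) is at most $C^n\sqrt R\,n^{-d/2}\operatorname{tr}(S^{-1})'$.

The admissible $\lambda$ form an interval on which $\operatorname{tr}S^{-1}$ increases and stays in $[0,d]$. Hence the double integral is at most $C^n\sqrt R\,n^{-d/2}$. Adding the three contributions proves (8), provided the constant in $\chi$ is large enough. □

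*Proof of Theorem 2.* Fix a pattern from the list in Lemma 7, and put $Q_a=I+R\,\Pi_a$. Completing squares, beginning with the last variable, gives
$$y^TQ_ay=\sum_{i<t}d_{ia}\big(y(i)-p_{ia}\big)^2 .$$
Here $p_{ia}$ is a linear function of $y(0),\dots,y(i-1)$, and
$$1\le d_{ia}\le1+R,\qquad\prod_id_{ia}=\det Q_a\ge(1+R)^{t/2}. \tag{10}$$
We apply Lemma 8 with $D_i=\operatorname{diag}(d_{i1},\dots,d_{in})$ and $p_i(a)=p_{ia}(e_0(a),\dots,e_{i-1}(a))$.

Consider the event that $\|X_0\|\le\rho$, that $N\ge k$, that no step $i<t$ is exceptional, and that this pattern satisfies (5). We show that $\prod\varphi_i$ is large on this event. First,
$$\sum_{i<t}(e_i-p_i)^TD_i(e_i-p_i)=\sum_ay_a^TQ_ay_a\le Ct. \tag{11}$$

Next we bound the determinants from below. Let step $i$ be regular, and let $z$ run over an orthonormal eigenbasis of $S_i^{-1}D_iS_i^{-1}$. Since $\|S_i^{-1}z\|\le1$, concavity gives
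$$\log\Big(1+\sum_ad_{ia}(S_i^{-1}z)(a)^2\Big)\ge\sum_a(S_i^{-1}z)(a)^2\log(1+d_{ia}).$$
Summing over $z$,
$$\log\det(I+S_i^{-1}D_iS_i^{-1})\ge\sum_a(S_i^{-2})_{aa}\log d_{ia}. \tag{12}$$

Let $P$ be the projector onto the space $F$ of Lemma 5, and let $\nu=\dim F\ge k/4$. At each step $i<t$ we have $F\subset V$. By (7) and Lemma 5 there is a constant $\Lambda\le C$ with $y^TS_iy\le(\Lambda/10)\|y\|^2$ for $y\in F$.

Let $P_i^-$ and $P_i^+$ be the spectral projectors of $S_i$ in $V$ for the eigenvalues at most $\Lambda$ and greater than $\Lambda$, respectively. Then
$$\|PP_i^+\|_F^2\le\operatorname{tr}(PS_iP)/\Lambda\le\nu/10 .$$
Let $\mathbf 1_a$ be the $a$-th basis vector. Since $P=PP_i^-+PP_i^+$,
$$\Lambda^2(S_i^{-2})_{aa}\ge\|PP_i^-\mathbf 1_a\|^2\ge\tfrac12P_{aa}-\|PP_i^+\mathbf 1_a\|^2 .$$

By Lemma 7, at most $0.1t$ steps are idle. So (10) gives $\sum_{i\text{ regular}}\log d_{ia}\ge0.4\,t\log(1+R)$ for every $a$. Substituting these estimates in (12), we get
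$$\sum_{i\text{ regular}}\log\det(I+S_i^{-1}D_iS_i^{-1})\ge\Lambda^{-2}(0.2\,\nu t-0.1\,\nu t)\log(1+R)\ge cqt^2\log R .$$
With (11), this shows that $\prod\varphi_i\ge e^{-Cnt}R^{cqt^2}$ on the event considered.

Apply Markov's inequality and Lemma 8, and sum over the list of patterns. Since $1\le t\le n$,
$$P\big(\|X_0\|\le\rho,\ N\ge k\big)\le2^{nt}(3\sqrt R)^{t^2}\big(C^n\sqrt R\big)^te^{Cnt}R^{-cqt^2}\le\exp\big(C_2nt-(c_2q-1)t^2\log R\big).$$
The constants $C_2,c_2$ do not depend on $q,C_1,\alpha_1$.

Choose $q\ge\max\{100,2/c_2\}$. By (2), $t\log R\ge C_1\mu\ell/32\ge cC_1n$, so we can choose $C_1$ with $t\log R\ge(C_2+1)n$. Then choose $\alpha_1$ as Lemmas 4–7 require.

The probability above is now at most $e^{-nt}\le e^{-n}$. Also $P(\|X_0\|>\rho)\le e^{-n}$. Outside these two events, $N<q\lceil C_1\mu\rceil$. □

**Remark 2.** The noise is needed in Theorem 2. Take any $A$ satisfying (a), and let $B=AX_0$, where $X_0$ is diagonal in the eigenbasis of $M$ with distinct entries in $(0,\varepsilon)$. Each cut is then a basis vector and raises one diagonal entry to $\alpha$. So $N=n$ for every $\alpha\ge\varepsilon$.

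**Remark 3.** By (1), $\mu$ is at least the largest multiplicity of an eigenvalue of $M$. If $M$ is a multiple of the identity, then $\mu=n$ for all $\alpha$. Under the hypotheses of Theorem 1, a larger $\alpha$ can then save at most a constant factor.

## 4. Randomly Generated Data

In the experiments of [9], all entries of $A$ and $B$ are independent and uniform on $(-\frac12,\frac12)$. We now evaluate $\mu$ for this distribution. We use two known facts about the matrix $12A^TA/L$, whose underlying entries are bounded and have variance one. Both apply when $L/n\to\zeta\in(1,\infty)$.

- Its extreme eigenvalues converge in probability to $(1\pm\zeta^{-1/2})^2$ (Bai and Yin [2]).
- The Kolmogorov distance between its empirical spectral distribution and the Marchenko–Pastur law with ratio $n/L$ is $O(n^{-1/2})$ in probability (Götze and Tikhomirov [8]).

**Theorem 3.** Fix $\zeta>1$ and $\alpha_0>\varepsilon>0$. Let the entries of $A$ and $B$ be independent and uniform on $(-\frac12,\frac12)$, with $L/n\to\zeta$. Let $\alpha=\alpha(n)\ge\alpha_0$ be any sequence, and let $K\ge n\alpha$. Denote by $N^*$ the smallest size of a sufficient family. Then, with probability tending to one,
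$$c\Big(1+\frac n{\log(2+\alpha)}\Big)\le N^*\le N\le C\Big(1+\frac n{\log(2+\alpha)}\Big),$$
where $c,C$ depend only on $\zeta,\varepsilon,\alpha_0$.

*Proof.* By [2], condition (a) holds with probability tending to one, for some $\omega=\omega(\zeta)$. Given $A$, condition (b) holds with $\bar X=0$. By Theorems 1 and 2 and by (2), it suffices to show that $\mu\le1+Cn/\ell$ with probability tending to one.

We first separate the eigenvalues of $M$. In the coordinates of the singular value decomposition, with unordered singular values, Lebesgue measure has density proportional to
$$\prod_{i<j}|\sigma_i^2-\sigma_j^2|\ \prod_i\sigma_i^{L-n}.$$
Condition on everything except $\sigma_1$. The values of $\sigma_1$ that keep $A$ in the cube form an interval. On it, the conditional density is the absolute value of a polynomial of degree at most $L+n$. By Markov's inequality for the derivative of a polynomial, this density is at most $Cn^2$ divided by the length of the interval.

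With probability $1-O(1/n)$, no entry of $A$ is within $n^{-3}$ of $\pm\frac12$. The interval then has length at least $n^{-3}$. For an interval of such length, the conditional probability that $|\sigma_1-\sigma_2|\le n^{-8}$ is at most $Cn^{-3}$. A union bound over pairs, together with (a), shows that all gaps between the $m_a$ exceed $n^{-9}$ with probability tending to one.

On this event, for every $s\in[1/\omega,\omega]$, all but at most one of the $m_a$ are at distance at least $n^{-9}/2$ from $s$. Hence
$$\mu\le1+\frac1\ell\max_s\sum_ag_s(m_a),\qquad g_s(m)=\min\Big\{\log\frac{m+s}{|m-s|},\ C\log n\Big\}.$$
The function $g_s$ has total variation $O(\log n)$ on $(0,\infty)$. Its integral against the Marchenko–Pastur law, rescaled to the normalization of $M$, is bounded uniformly in $s$, because that law has bounded density and bounded support. By [8],
$$\max_s\frac1n\sum_ag_s(m_a)\le C+O(n^{-1/2}\log n)$$
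in probability. This gives $\mu\le1+Cn/\ell$. □

**Remark 4.** For this distribution and each fixed $\alpha>\varepsilon$, such as the value $\alpha=1.01\varepsilon$ used in [9], the number of cuts has order $n$, although there are $n(n+1)/2$ unknowns. A bounded number of cuts requires $\alpha\ge e^{cn}$, and for any fixed $c>0$ such an $\alpha$ suffices. Our upper constant depends on $\alpha_0$, so Theorem 3 does not determine the growth of $N$ as $\alpha$ decreases to $\varepsilon$. We also leave open whether $N/N^*$ tends to one when $\alpha\to\infty$ and $\log\alpha=o(n)$.
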